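# On the Limits of the Truncated-Linear Weighting Model for Evidence Synthesis with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-bounded weighting transports a treatment effect using only the target means of $K$ basis functions. Its guarantee for arbitrary outcome regressions rests on a model in which the true weights are the positive part of a linear function. We determine how large $K$ can be for root-$n$ estimation under this model alone, given $n$ study and $n$ target individuals. We assume bounded outcomes, weights and least-squares fits, a bounded and well-conditioned basis, and a margin condition at the boundary of the target support. The thresholds are worst-case over this class and are sharp up to logarithmic factors. With only the target means, the threshold is $K=n^{1/2}$. The estimator of Shi and Zubizarreta (2025) attains it, and no estimator passes it, even when the study distribution is known. With individual-level target covariates, the threshold is $K=n^{3/5}$. We attain it with a new, exponential-time estimator that asks the target for just $2K+1$ averages, one of them chosen after seeing the study data. Both thresholds lie below the range $K\ll n^{2/3}$ that bias correction is known to reach for logistic models.

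## 1 Introduction

Evidence from completed studies is most useful when it can be restated for the patients about whom a decision must be made. Balancing weights do this directly, by making the study sample resemble those patients (Zubizarreta 2015; Wang and Zubizarreta 2020; Chattopadhyay et al. 2024). Shi and Zubizarreta (2025), hereafter SZ, base a framework for meta-analysis on non-negative weights of minimal dispersion. The target population contributes only its *profile*, the sample means of $K$ basis functions. Non-negativity produces exact zeros, and under their weighting model these zeros recover the support of the target.

For squared dispersion, that model says that the true weights are the positive part of a linear function. SZ prove consistency when either this model or a linear outcome model holds (their Theorem 2). They prove root-$n$ normality when both hold (their Theorem 3). Their growth condition is $K=O(n^\alpha)$ with $\alpha<2/3$. Under the weighting model alone, their argument gives the rate $K^{3/4}(\log K)^{1/2}n^{-1/2}$. One might hope to remove the outcome model from the root-$n$ result throughout this range. That hope raises three questions.

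First, does bias correction help? Plug-in estimators typically lose root-$n$ accuracy near $K=n^{1/2}$. For logistic propensity scores with sub-Gaussian covariates and no outcome model, Su et al. (2023) move this limit to $n^{2/3}$, up to logarithms. Lin et al. (2024) do the same by the jackknife for three times differentiable estimating equations, and Chang and Kuchibhotla (2026) treat higher orders of smoothness. These results do not cover the positive part, whose kink is what creates the zeros.

Second, is anything lost by reducing the target to its profile? For log-linear weights and a known study distribution, the profile is a sufficient statistic; Chen et al. (2023) study estimation from summaries with such weights. In the truncated-linear model the population profile still identifies the effect, but the sample profile need not be sufficient.

Third, if the target shared all of its covariate data, how far could any method go?

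We answer these questions under Assumptions 1–3 below. Table 1 summarizes the results.

| Target information | Root-$n$ estimation is possible for | Every estimator has worst-case error at least of order | Threshold |
|---|---|---|---|
| Profile | $K\le n^{1/2}/\log n$ | $K/(n\log n)$ | $n^{1/2}$ |
| Individual covariates | $K\le n^{3/5}/\log n$ | $(K/n)^{5/4}(\log n)^{-3/2}$ | $n^{3/5}$ |

*Table 1: Limits under the weighting model alone. The lower bounds hold for $n^{1/2}\le K\le n^\alpha$ and any fixed $\alpha<1$.*

The closest lower bounds known to us concern other models. Koltchinskii and Zhilova (2021) find the dimension threshold for the worst functional of a given smoothness in a Gaussian shift model. Zeng et al. (2024) obtain a bound of order $K/(n\log n)$ for treatment effects with $K$ covariate categories. Their bound is driven by categories too rare to be sampled well, which our assumptions exclude.

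Our first lower bound uses moment matching, in the tradition of Lepski et al. (1999) and Cai and Low (2011). The second hides an oscillating signal along an unknown direction, an idea related to Diakonikolas et al. (2017). The new estimator averages a *multiaccurate* predictor over the target, meaning one whose residual is nearly orthogonal to a family of test functions (Hébert-Johnson et al. 2018). Kim et al. (2022) proposed this use of such predictors. We build ours by defensive forecasting (Vovk et al. 2005), with the multiplicative update of Cesa-Bianchi et al. (2007) and an online-to-batch conversion as in Haghtalab et al. (2023). Separate folds for separate nuisance estimates follow Newey and Robins (2018). The step that yields the exponent $3/5$ is to aim the test functions at the errors of the estimated support, and to rescale them to the size of those errors.

Section 2 states the model, Section 3 the two estimators, and Section 4 the results. Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

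## 2 Target estimand and assumptions

We observe $n$ independent copies of $(X,Z,Y)$ from the pooled study distribution $\mathbb P$. Here $X$ holds the covariates, $Z\in\{0,1\}$ is the treatment, and $Y=Y(Z)$. An independent sample $X_1^*,\dots,X_n^*$ comes from the target distribution $\mathbb T$. The estimand is
$$\tau=\mathbb E_{\mathbb T}\{Y(1)-Y(0)\}.$$
Let $B=B(X)\in\mathbb R^K$ be a known basis whose span contains the constants. Write $B_i=B(X_i)$, and let $B^*=n^{-1}\sum_iB(X_i^*)$ be the profile. Let $p$ and $t$ be the study and target covariate densities, and put $e_z(x)=\mathbb P(Z=z\mid X=x)$.

**Assumption 1.** We have $p(x)e_0(x)e_1(x)>0$ wherever $t(x)>0$. The conditional law of $\{Y(0),Y(1)\}$ given $X$ is the same in both treatment groups and in the target.

Define $w_z=t/(pe_z)$ where $t>0$, and $w_z=0$ elsewhere. Under Assumption 1, for bounded $f$,
$$\mathbb E_{\mathbb P}[1\{Z=z\}w_zf(X)]=\mathbb E_{\mathbb T}f(X),\qquad \mathbb E_{\mathbb P}[1\{Z=z\}w_zY]=\mathbb E_{\mathbb T}Y(z).\tag{1}$$
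The next assumption is the weighting model of SZ for squared dispersion.

**Assumption 2.** For $z\in\{0,1\}$, $w_z=(s_z)_+$, where $s_z=B^\top\lambda_z$ for some $\lambda_z\in\mathbb R^K$.

Let $\beta_z$ be the population least-squares coefficient of $Y$ on $B$ among study units with $Z=z$ and $s_z>0$. We never assume that this regression is correctly specified.

**Assumption 3.** For a constant $L\ge1$ and $z\in\{0,1\}$:

(a) $|Y|\le1$, $|s_z|\le L$ and $\|B\|^2\le LK$ almost surely, and $\mathbb E_{\mathbb P}BB^\top\preceq LI$.

(b) $\mathbb E_{\mathbb P}[1\{Z=z,\ s_z\ge1/L\}BB^\top]\succeq I/L$.

(c) $\mathbb P(|s_z|\le u)\le Lu$ for all $u>0$.

(d) $|B^\top\beta_z|\le L$ almost surely.

Parts (a) and (b) are counterparts of the regularity conditions of SZ. Those conditions bound the Frobenius norm of the Gram matrix above and its smallest eigenvalue below. Read literally, this forces $K$ to be bounded, so we use the operator norm. Part (c) keeps study units from accumulating at the boundary of the target support. Part (d) is used only in Theorem 1. Our lower bounds hold even with all four parts imposed.

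Let $\mathcal M$ be the class of all bases and distributions satisfying Assumptions 1–3 for given $K$ and $L$. Let $\mathcal M_4\subset\mathcal M$ be the subclass in which also $\mathbb E_{\mathbb P}(a^\top B)^4\le L\|a\|^4$ for all $a$.

Throughout, $L$ and $\alpha<1$ are fixed, $n\to\infty$, and $2\le K\le n^\alpha$. Convergence and $O_P$ statements hold along every sequence of members of the stated class, and hence uniformly. We write
$$\varepsilon=(K\log n/n)^{1/2}.$$

## 3 Methods

### 3.1 Sample-bounded weighting from the profile

With squared dispersion and exact across-study balance, the weights of SZ for group $z$ solve
$$\min_{\omega\ge0}\ \sum_{i:Z_i=z}\omega_i^2\quad\text{subject to}\quad\sum_{i:Z_i=z}\omega_iB_i=B^*.\tag{2}$$
They sum to one because the span of $B$ contains the constants. The estimator is $\hat\tau^{*+}=\sum_i(2Z_i-1)\hat\omega_iY_i$.

### 3.2 An estimator with a follow-up query to the target

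Split each sample into four folds of size $N=\lfloor n/4\rfloor$. Let $P_z^{(r)}f$ be the average of $1\{Z=z\}f$ over study fold $r$, and let $T^{(r)}f$ be the average of $f$ over target fold $r$. Let $\bar f$ denote $f$ clipped to $[-1/4,1/4]$, and define the grid
$$\Lambda=\{l\in n^{-2}\mathbb Z^K:\|l\|_\infty\le n\}.$$

**Algorithm 1.** Carry out Steps 1–3 for each $z\in\{0,1\}$.

*Step 1: estimate the support.* Let $\hat\lambda_z$ minimize $\frac12P_z^{(1)}(B^\top l)_+^2-l^\top T^{(1)}B$, subject to $|B_i^\top l|\le2L$ for the units of group $z$ in fold 1. Put $\hat V_z=\{x:B(x)^\top\hat\lambda_z>0\}$.

*Step 2: build a predictor.* Let $\mathcal F_z$ consist of the functions
$$1_{\hat V_z}B^\top l\qquad\text{and}\qquad\pm\,\varepsilon^{-1/2}\{(B^\top l)_+-1_{\hat V_z}B^\top l\},\qquad l\in\Lambda.$$
Set $A_1(f)=1$ for each $f\in\mathcal F_z$. For the units $i=1,\dots,N$ of study fold 2, in turn, put
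$$g_{z,i}(x)=\operatorname{sign}\sum_{f\in\mathcal F_z}A_i(f)\bar f(x),$$
$$A_{i+1}(f)=A_i(f)\big[1+1\{Z_i=z\}\bar f(X_i)\{Y_i-g_{z,i}(X_i)\}\big].$$
The predictor is $g_z=N^{-1}\sum_ig_{z,i}$.

*Step 3: rebalance on new data.* Put
$$\check\lambda_z=\hat\lambda_z+\{P_z^{(2)}1_{\hat V_z}BB^\top\}^{-1}\{T^{(3)}B-P_z^{(3)}(B^\top\hat\lambda_z)_+B\},\qquad\check w_z=1_{\hat V_z}B^\top\check\lambda_z.$$

*Step 4: combine.* Return
$$\check\tau=T^{(4)}(g_1-g_0)+P_1^{(4)}\check w_1(Y-g_1)-P_0^{(4)}\check w_0(Y-g_0).$$

If a step is undefined, return zero. For inference, let $\check\sigma^2$ be the sum of two sample variances: that of $g_1-g_0$ in target fold 4, and that of $(2Z-1)\check w_Z(Y-g_Z)$ in study fold 4.

The target releases the two profiles $T^{(1)}B$ and $T^{(3)}B$, and the single number $T^{(4)}(g_1-g_0)$. It releases no individual records.

The predictor $g_z$ need not be close to the outcome regression. To see its role, note that the true weights differ from a linear function on $\hat V_z$ only where the support has been misclassified. This difference has $L^2$ norm of order $\varepsilon^{3/2}$. Step 2 makes its inner product with $Y-g_z$ smaller by a further factor $\varepsilon$. The resulting bias, $\varepsilon^{5/2}$, is at most $n^{-1/2}$ exactly when $K\le n^{3/5}/\log n$.

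## 4 Theoretical results

### 4.1 Limits with the target profile

We begin with an expansion of the estimator of SZ that does not use an outcome model.

**Theorem 1.** *Let $K\le n^{3/5}/\log n$. Over $\mathcal M$, with probability tending to one, Program (2) is feasible and*
$$\hat\tau^{*+}-\tau=(\beta_1-\beta_0)^\top(B^*-\mathbb E_{\mathbb T}B)+\frac1n\sum_{i=1}^n(2Z_i-1)w_{Z_i}(X_i)(Y_i-B_i^\top\beta_{Z_i})+R,$$
*where $|R|\le CK\log n/n$ and $C$ depends only on $L$. In particular,*
$$\hat\tau^{*+}-\tau=O_P(n^{-1/2}+K\log n/n).$$
*If also $K=o(n^{1/2}/\log n)$ and $\operatorname{var}(Y\mid X,Z)\ge1/L$, then $\sqrt n(\hat\tau^{*+}-\tau)/\sigma\to\mathcal N(0,1)$ in distribution, where*
$$\sigma^2=\operatorname{var}_{\mathbb T}\{(\beta_1-\beta_0)^\top B\}+\mathbb E_{\mathbb P}\{w_Z^2(Y-B^\top\beta_Z)^2\}.$$

When the outcome model holds, $\sigma^2$ is the variance in Theorem 3 of SZ for equal sample sizes. The remainder has the order of the bias that a jackknife removes in smooth problems. The next theorem shows that here no method can remove it.

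**Theorem 2.** *There are absolute constants $L_0$ and $c>0$ such that, for $L\ge L_0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\mathcal M}\ \Pr\Big\{|\hat\tau-\tau|\ge\frac{cK}{n\log n}\Big\}\ge\frac12.$$
*The infimum is over all estimators based on the study sample and $B^*$. The bound holds within a subfamily of randomized studies that share one known distribution $\mathbb P$, including the law of the outcomes.*

Shifting the mean of $Y(1)$ gives the usual lower bound of order $n^{-1/2}$. Hence, for $K\le n^{3/5}/\log n$, the estimator of SZ is minimax over $\mathcal M$ among profile-based estimators, up to a factor $\log^2n$.

The example behind Theorem 2 has $K-1$ equally common strata and one continuous covariate, such as age. In each stratum, the target contains only patients below an unknown age limit. The profile gives the stratum frequencies and the mean age. These locate every limit fairly well, but they miss the fine detail on which the average effect depends.

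The following proposition shows that the obstruction is due to truncation.

**Proposition 1.** *Suppose that Assumption 1 holds, $|Y|\le1$, and $\mathbb P$ is known. Consider either the model $t/p=\exp(B^\top\lambda)$ or the model $t/p=B^\top\lambda\in[0,L]$. In each, for every $K$, some function of $B^*$ is unbiased for $\tau$ and has variance at most $4L/n$.*

### 4.2 Limits with individual-level target covariates

Algorithm 1 passes the limit in Theorem 2 without knowing the study distribution or the propensity score.

**Theorem 3.** *(a) If $K\le n^{3/5}/\log n$, then $\check\tau-\tau=O_P(n^{-1/2})$ over $\mathcal M$.*

*(b) If $K=o(n^{3/5}/\log n)$ and $\operatorname{var}(Y\mid X,Z)\ge1/L$, then $\sqrt N(\check\tau-\tau)/\check\sigma\to\mathcal N(0,1)$ in distribution over $\mathcal M$.*

*(c) For all $K\le n^\alpha$, $\check\tau-\tau=O_P\{n^{-1/2}+(K\log n/n)^{5/4}\}$ over $\mathcal M_4$.*

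The proof of Theorem 2 also covers estimators that receive the two fold profiles in place of $B^*$. The improvement therefore depends on the one follow-up number. Our last theorem shows that the rest of the target data can improve the worst-case rate only by logarithmic factors.

**Theorem 4.** *Let $n^{1/2}\le K\le n^\alpha$ and $r_n=(K/n)^{5/4}(\log n)^{-3/2}$. There are absolute constants $L_0$ and $c>0$ such that the following hold for $L\ge L_0$, for procedures that use the study sample and all of $X_1^*,\dots,X_n^*$.*

*(a) We have*
$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\mathcal M_4}\ \Pr\{|\hat\tau-\tau|\ge cr_n\}\ge\frac12.$$

*(b) Suppose a confidence interval has coverage at least $0.95-o(1)$ uniformly over $\mathcal M_4$. Then, at some member of $\mathcal M_4$ with $\mathbb E(Y\mid X,Z)=0$, its length is at least $cr_n$ with probability at least $0.9-o(1)$.*

Theorems 3(c) and 4(a) identify the minimax rate over $\mathcal M_4$ as $n^{-1/2}+(K/n)^{5/4}$, up to logarithms.

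Part (b) concerns a distribution at which both models of SZ are correct. Take $K=\lfloor n^\alpha\rfloor$ with $3/5<\alpha<2/3$, which their growth condition allows. An interval of root-$n$ length at all such distributions cannot remain valid when the outcome model is dropped. In the proof, the departure from the outcome model has mean square $O(K/n)$, and no test can detect it reliably.

Combining the four theorems gives the two thresholds.

**Corollary 1.** *Let $K=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $L$ be a sufficiently large constant. Uniformly root-$n$ estimation over $\mathcal M$ from the profile is possible if $\alpha<1/2$ and impossible if $\alpha>1/2$. From individual-level target covariates, it is possible if $\alpha<3/5$ and impossible if $\alpha>3/5$.*

## 5 Concluding remarks

The truncation that lets sample-bounded weights detect the target support also limits the number of covariates for which root-$n$ inference is possible without an outcome model. Given only a profile, the method of SZ already reaches the worst-case limit, up to logarithms. Going further requires more information from the target, and one follow-up average, together with two fold profiles, achieves the same threshold as the complete target data.

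Several questions remain open. Algorithm 1 uses $\exp\{O(K\log n)\}$ test functions, is not sample-bounded, and is not claimed to be efficient. We do not know whether a polynomial-time method reaches $n^{3/5}$. The example in Theorem 2 uses indicator functions and lies outside $\mathcal M_4$, so over that subclass we only place the profile threshold between $n^{1/2}$ and $n^{3/5}$. Finally, both lower bounds use outcome regressions that oscillate on a shrinking scale, and smoothness assumptions could raise the thresholds.

## A Supplementary Materials

In the upper bounds, constants depend only on $L$. In the lower bounds they are absolute. We always take $n$ sufficiently large.

Both lower bounds use Le Cam's argument in the following form. Suppose $\tau=0$ under one prior and $\tau\ge\eta$ under another, and the two marginal laws of the data are at total variation distance $o(1)$. Thresholding an estimator at $\eta/2$ gives a test between the priors. Hence the estimator errs by at least $\eta/2$ with probability at least $1/2-o(1)$ at some point of one of them.

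### A.1 Expansion of the dual solution

Fix $z$ and drop it from the notation. Write $Pf=\mathbb E_{\mathbb P}[1\{Z=z\}f]$ and $Tf=\mathbb E_{\mathbb T}f$. Let $P_N$ and $T_N$ be their empirical versions from samples of size $N$, where $n/5\le N\le n$. Put
$$V=\{s>0\},\qquad H=P1_VBB^\top,\qquad\xi=T_NB-P_NwB.$$
By (1), $\xi$ has mean zero. Assumption 3 gives $I/L\preceq H\preceq LI$, $\|\lambda\|^2\le L^3$ and $TBB^\top\preceq L^2I$.

Let $\hat\lambda$ minimize
$$\Phi(l)=\tfrac12P_N(B^\top l)_+^2-l^\top T_NB$$
subject to $|B_i^\top l|\le2L$ for all $i$ with $Z_i=z$. Define $D_l=(B^\top l)_+-1_VB^\top l$. Checking the cases $s>0$ and $s\le0$ gives
$$0\le D_l\le\big(|B^\top(l-\lambda)|-|s|\big)_+.\tag{S.1}$$

We use the matrix Bernstein inequality (Tropp 2015). For independent centered symmetric $K\times K$ matrices $M_i$ with $\|M_i\|\le\rho$ and $\|\sum_i\mathbb EM_i^2\|\le v$,
$$\Pr\Big(\Big\|\sum_iM_i\Big\|\ge u\Big)\le2K\exp\Big(-\frac{u^2/2}{v+\rho u/3}\Big).$$
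Taking $\rho=2LK/N$ and $v=L^2K/N$ shows that, for each fixed set $E$, with probability at least $1-1/n$,
$$\|(P_N-P)1_EBB^\top\|\le C\varepsilon.\tag{S.2}$$

**Lemma S.1.** *There is a constant $C_1$ such that the following hold with probability tending to one.*

*(a) $\|\xi\|\le\varepsilon$. The set $\mathcal E=\{x:|B(x)^\top H^{-1}\xi|>C_1\varepsilon\}$ contains no sampled study unit, and $\mathbb P(\mathcal E)\le n^{-2}$.*

*(b) $P_NBB^\top\preceq2LI$ and $P_N1\{|s|\le2C_1\varepsilon\}\le C\varepsilon$.*

*(c) $\hat\lambda$ exists, and $\Delta=\hat\lambda-\lambda-H^{-1}\xi$ satisfies $\|\Delta\|\le C\varepsilon^{3/2}$.*

*Proof.* Since $\mathbb E\|\xi\|^2\le CK/n$, Markov's inequality gives $\Pr(\|\xi\|>\varepsilon)\le C/\log n$.

Fix $x$ with $\|B(x)\|^2\le LK$. Then $B(x)^\top H^{-1}\xi$ is a sum of independent centered terms, each bounded by $CK/n$, with total variance at most $CK/n$. For a large enough $C_1$, Bernstein's inequality bounds its absolute value by $C_1\varepsilon$, except with probability $2n^{-3}$. The same holds for $x=X_i$ after conditioning on unit $i$, whose own term is at most $CK/n\le C\varepsilon$. A union bound over the units, and Markov's inequality applied to $\mathbb P(\mathcal E)$, complete (a).

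Part (b) follows from (S.2), Assumption 3(c) and Chebyshev's inequality, since $n\varepsilon\to\infty$.

For (c), put $H_N=P_N1_VBB^\top$. By (S.2) we may assume that
$$\|H_N-H\|\le C\varepsilon,\qquad P_N1\{s\ge1/L\}BB^\top\succeq I/(2L).$$
The constraint set is then compact, so $\hat\lambda$ exists. By (a), this set contains $\tilde\lambda=\lambda+H^{-1}\xi$. We have $\nabla\Phi(l)=H_N(l-\lambda)-\xi+P_ND_lB$, and so
$$\nabla\Phi(\tilde\lambda)=(H_N-H)H^{-1}\xi+P_ND_{\tilde\lambda}B.$$
By (S.1), (a) and (b), $P_ND_{\tilde\lambda}^2\le C\varepsilon^3$. The Cauchy–Schwarz inequality then gives $\|\nabla\Phi(\tilde\lambda)\|\le C\varepsilon^{3/2}$.

For a unit in group $z$, write $\hat u=B_i^\top\hat\lambda$ and $\tilde u=B_i^\top\tilde\lambda$. The product $(\hat u_+-\tilde u_+)(\hat u-\tilde u)$ is always non-negative. If $s(X_i)\ge1/L$, then $\tilde u\ge1/(2L)$ and $|\hat u-\tilde u|\le4L$, so the product is at least $(\hat u-\tilde u)^2/(8L^2)$. Optimality over a convex set gives $\nabla\Phi(\hat\lambda)^\top\Delta\le0$. Therefore
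$$\frac{\|\Delta\|^2}{16L^3}\le\{\nabla\Phi(\hat\lambda)-\nabla\Phi(\tilde\lambda)\}^\top\Delta\le C\varepsilon^{3/2}\|\Delta\|.\qquad\square$$

When $K\le n^{3/5}/\log n$, we have $\varepsilon^{5/2}\le n^{-1/2}$ and $\sqrt K\varepsilon^{3/2}\le(\log n)^{-1/2}$. The lemma then gives, almost everywhere outside $\mathcal E$,
$$|B^\top(\hat\lambda-\lambda)|\le C_1\varepsilon+C(\log n)^{-1/2}=o(1).\tag{S.3}$$

### A.2 Proof of Theorem 1

Apply Lemma S.1 with $N=n$. By (S.3), the constraints on $\hat\lambda$ are slack, so $\nabla\Phi(\hat\lambda)=0$. Thus $\hat\omega_i=(B_i^\top\hat\lambda)_+/n$ is feasible for (2). For any feasible $\omega$, summing over group $z$,
$$\sum_i\omega_i^2-\sum_i\hat\omega_i^2\ge2\sum_i\hat\omega_i(\omega_i-\hat\omega_i)\ge\frac2n\sum_iB_i^\top\hat\lambda\,(\omega_i-\hat\omega_i)=0.$$
Hence $\hat\omega$ is the solution of (2), which is unique by strict convexity.

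Let $r=Y-B^\top\beta$. Then $|r|\le L+1$ and $P1_VBr=0$. It follows that $Pwr=0$ and $\mathbb E_{\mathbb T}Y(z)=\beta^\top TB$. Exact balance gives
$$P_n(B^\top\hat\lambda)_+Y-\mathbb E_{\mathbb T}Y(z)=\beta^\top(B^*-TB)+P_nwr+(\hat\lambda-\lambda)^\top P_n1_VBr+P_nD_{\hat\lambda}r.$$
Since $\mathbb E\|P_n1_VBr\|^2\le CK/n$ and $\|\hat\lambda-\lambda\|\le C\varepsilon$, the third term is at most $C\varepsilon^2$ in absolute value, with probability tending to one.

For the fourth term, use (S.1) and the inequality $(u-v)_+\le u^2/v$ for $u\ge0$, $v>0$. At every sampled unit,
$$D_{\hat\lambda}\le(C_1\varepsilon+|B^\top\Delta|)\,1\{|s|\le2C_1\varepsilon\}+\frac{(B^\top\Delta)^2}{C_1\varepsilon}.$$
Lemma S.1 and the Cauchy–Schwarz inequality give
$$P_nD_{\hat\lambda}\le C(\varepsilon^2+\varepsilon^{3/2}\varepsilon^{1/2}+\varepsilon^3/\varepsilon)\le C\varepsilon^2.$$
Subtracting the two groups proves the expansion.

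The leading terms are averages of independent, bounded, centered variables. Since $Pw=1$, we have $Pw^2\ge1$, so the variance condition implies $\sigma^2\ge1/L$. The Berry–Esseen theorem gives the normal limit. $\square$

### A.3 Proof of Theorem 2

*Construction.* Put $k=K-1$ and
$$m=n/k,\qquad\ell=\lceil\log n\rceil,\qquad h=\frac1{50\sqrt{m\ell}}.$$
In the study, $X=(J,S)$, where $J$ is uniform on $\{1,\dots,k\}$ and $S$ is uniform on $[0,2]$. The treatment $Z$ is a fair coin, and $J,S,Z$ are independent. Given $X$, the potential outcomes are independent signs with means $\mathbb E\{Y(0)\mid X\}=0$ and $\mathbb E\{Y(1)\mid X\}=\frac12\cos(S/h)$. The basis is
$$B=(\sqrt k\,1\{J=1\},\dots,\sqrt k\,1\{J=k\},S)^\top.$$
For $b\in[3/4,5/4]^k$, define the target by
$$t/p=\gamma(b_J-S)_+,\qquad\gamma=\frac{4k}{\sum_jb_j^2}\in[2,8].$$
Assumptions 1 and 2 hold with $s_z=2\gamma(b_J-S)$.

Parts (a) and (c) of Assumption 3 are immediate. For (b), note that $s_z\ge1$ on $\{S\le1/2\}$. The Gram matrix of $(1,S)$ on this event is fixed and positive definite. Hence, for $a=(a_1,\dots,a_k,a_0)$,
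$$\mathbb E[1\{Z=z,S\le\tfrac12\}(a^\top B)^2]\ge\frac ck\sum_j(ka_j^2+a_0^2)=c\|a\|^2.$$
It follows that $\|\beta_z\|\le C$, so the fitted slope on $S$ is bounded. The fitted intercept in each stratum is a conditional mean of $Y$ minus the slope times $S$, so it is bounded too. This proves (d), and all conditions hold with an absolute $L_0$.

Since $\int_0^b(b-u)\cos(u/h)\,du=h^2\{1-\cos(b/h)\}$,
$$\tau=h^2\,\frac{\sum_j\{1-\cos(b_j/h)\}}{\sum_jb_j^2}.\tag{S.4}$$

*Priors.* Let $j_0$ be the largest even integer with $\pi hj_0\le1$, and set $b_j=\pi h(j_0+R_j)$. The $R_j$ are independent $\mathrm{Binomial}(\ell,1/2)$ variables. Each is conditioned to be even under the first prior and odd under the second. Then $\max_j|b_j-1|\le\pi h\ell\to0$. By (S.4), $\tau=0$ under the first prior, and $\tau\ge h^2\ge cK/(n\log n)$ under the second.

The study law does not depend on $b$. It therefore suffices to show that the two laws of $B^*$ are at total variation distance $o(1)$. We do so in three steps.

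*Step 1: a Gaussian approximation for one coordinate.* The profile is equivalent to the stratum counts $(n_1,\dots,n_k)$ together with $\Sigma=\sum_iS_i^*$. The counts are multinomial, with probabilities proportional to $b_j^2$. Given the strata, $S_i^*=b_{J_i^*}U_i$, where the $U_i$ are independent with density $2(1-u)$ on $[0,1]$. They have mean $1/3$ and variance $1/18$.

The characteristic function $\varphi$ of $U_i$ satisfies $|\varphi(u)|\le(1+cu^2)^{-1/2}$ for some $c>0$. Indeed, its modulus is at most $1-c'u^2$ near zero, is less than one away from zero, and is $O(1/|u|)$ at infinity.

Take any sequence of counts and of vectors $b$ in the support of the priors. The conditional characteristic function of $\sqrt{18/n}\,(\Sigma-\sum_jn_jb_j/3)$ tends to $e^{-u^2/2}$, by the central limit theorem. Its modulus is at most
$$(1+cu^2/n)^{-n/2}\le(1+cu^2/2)^{-1},$$
which is integrable. Fourier inversion and Scheffé's lemma give convergence in total variation. Since the sequence was arbitrary, we may replace the conditional law of $\Sigma$ by
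$$\mathcal N\Big(\sum_jn_jb_j/3,\ n/18\Big),\tag{S.5}$$
at a cost of $o(1)$ uniformly in $b$.

*Step 2: reduction to independent strata.* Consider independent observations
$$M_j\sim\mathrm{Poisson}(4mb_j^2),\qquad\tilde b_j\sim\mathcal N\{b_j,1/(8m)\},\qquad j=1,\dots,k.$$
From these we can simulate the counts and (S.5) without knowing $b$. If $\sum_jM_j\ge n$, form an urn with $M_j$ items of label $j$ and draw $n$ of them without replacement. The resulting counts have the required multinomial law.

Given these counts, $\sum_jn_j\tilde b_j/3$ is normal with the mean in (S.5) and variance $\sum_jn_j^2/(72m)$. If $\max_jn_j\le4m$, this variance is at most $n/18$. Adding independent Gaussian noise then produces (S.5).

We have $\mathbb E\sum_jM_j\ge9n/4$, $\mathbb En_j\le25m/9$ and $m\ge n^{1-\alpha}$. By Chernoff bounds, the simulation fails with probability $o(1)$, uniformly in $b$. So it suffices to compare the laws of $(M_j,\tilde b_j)_{j\le k}$ under the two priors.

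*Step 3: finite differences.* One pair $(M_j,\tilde b_j)$ has density
$$f_b(M,y)=e^{-4mb^2}\frac{(4mb^2)^M}{M!}\sqrt{\frac{4m}\pi}\,e^{-4m(y-b)^2},$$
which is an entire function of the scalar $b$. Summing its modulus over $M$ and integrating over $y$ gives, for complex $b$,
$$\|f_b\|_1=\exp\{4m(|b|^2-\operatorname{Re}b^2)+4m(\operatorname{Im}b)^2\}=\exp\{12m(\operatorname{Im}b)^2\}.$$
Apply Cauchy's formula on a circle of radius $\rho=\sqrt{\ell/(12m)}$. For real $b$,
$$\|\partial_b^\ell f_b\|_1\le\ell!\,\rho^{-\ell}e^\ell\le(e\sqrt{12m\ell})^\ell.$$
The difference between the even and odd mixtures is an $\ell$th finite difference with step $\pi h$. Its norm therefore satisfies
$$\Big\|2^{1-\ell}\sum_{r=0}^\ell(-1)^r\binom\ell rf_{\pi h(j_0+r)}\Big\|_1\le2\big(\pi e\sqrt3\,h\sqrt{m\ell}\big)^\ell\le2e^{-\ell}\le\frac2n.$$
The strata are independent under each prior, so the total variation distance between the product laws is at most $k/n\to0$. Le Cam's argument completes the proof. $\square$

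The same proof applies to the two fold profiles used in Algorithm 1. Take $m=N/k$ and observe two independent copies of each pair $(M_j,\tilde b_j)$. The exponent $12m$ becomes $24m$, and it suffices to divide $h$ by $\sqrt2$.

### A.4 Proof of Proposition 1

Let $\theta(x)$ be the conditional treatment effect, set to zero where $e_0e_1=0$. It is known, and $|\theta|\le2$.

In the log-linear model, $B^*$ is sufficient for the target sample. The conditional expectation of $n^{-1}\sum_i\theta(X_i^*)$ given $B^*$ is thus an estimator. It is unbiased and has variance at most $4/n$.

In the linear model, let $B^\top\beta$ be the $L^2(\mathbb P)$ projection of $\theta$ on the span of $B$. Then
$$\tau=\mathbb E_{\mathbb P}(\lambda^\top B\,\theta)=\mathbb E_{\mathbb P}(\lambda^\top BB^\top\beta)=\beta^\top\mathbb E_{\mathbb T}B.$$
So $\beta^\top B^*$ is unbiased, with variance at most $L\,\mathbb E_{\mathbb P}(B^\top\beta)^2/n\le4L/n$. $\square$

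### A.5 Proof of Theorem 3

Fix $z$ and use the notation of Section A.1. We first establish the property of the predictor that drives the result.

**Lemma S.2.** *Conditionally on fold 1, with probability at least $1-1/n$,*
$$|Pf(Y-g)|\le10Pf^2+C\varepsilon^2\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Put $U_i(f)=1\{Z_i=z\}\bar f(X_i)\{Y_i-g_i(X_i)\}$. Since $|U_i(f)|\le1/2$, every $A_i(f)$ is positive. With $F_i=\sum_fA_i(f)\bar f(X_i)$,
$$\sum_fA_{i+1}(f)-\sum_fA_i(f)=1\{Z_i=z\}(F_iY_i-|F_i|)\le0.$$
Hence $A_{N+1}(f)\le|\mathcal F|$ for every $f$.

For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Conditionally on the earlier units, the expectation of $\{1+U_i(f)\}^{-1}$ is therefore at most $\exp\{-P\bar f(Y-g_i)+8Pf^2\}$. Iterating this bound, and recalling that $g$ is the average of the $g_i$,
$$\mathbb E\big[A_{N+1}(f)^{-1}\exp\{NP\bar f(Y-g)-8NPf^2\}\big]\le1.$$
Now use $A_{N+1}(f)\le|\mathcal F|$, Markov's inequality and a union bound. With probability at least $1-1/n$, for all $f\in\mathcal F$,
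$$P\bar f(Y-g)\le8Pf^2+N^{-1}\log(n|\mathcal F|^2).$$
The last term is at most $C\varepsilon^2$, because $|\mathcal F|\le3(2n^3+1)^K$. Finally, $|f-\bar f|\le f^2$, $|Y-g|\le2$ and $\mathcal F=-\mathcal F$. $\square$

We prove one expansion in two cases: over $\mathcal M$ with $K\le n^{3/5}/\log n$, and over $\mathcal M_4$ with $K\le n^\alpha$. We work on the events of Lemma S.1 for fold 1 and Lemma S.2 for fold 2.

*The support error.* Put $q=w-1_{\hat V}s$. Where $q\ne0$, exactly one of $s$ and $B^\top\hat\lambda$ is positive, and so $q=|s|\le|B^\top(\hat\lambda-\lambda)|$. Outside $\mathcal E$, this forces $|s|\le2C_1\varepsilon$ or $|s|\le2|B^\top\Delta|$. Assumption 3(c) gives
$$Pq^2\le L^2n^{-2}+C\varepsilon^3+4L\|\Delta\|^2\le C\varepsilon^3.\tag{S.6}$$

Let $\bar H=P1_{\hat V}BB^\top$. We claim that
$$\bar H\succeq I/(2L),\qquad P(B^\top\hat\lambda)_+^2BB^\top\preceq CI.\tag{S.7}$$
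In the first case, (S.3) shows that $\hat V$ contains $\{s\ge1/L\}\setminus\mathcal E$, and that $B^\top\hat\lambda$ is bounded outside $\mathcal E$. The set $\mathcal E$ contributes at most $CK^2n^{-2}=o(1)$ to either matrix.

In the second case, $\{s\ge1/L\}\setminus\hat V\subset\{q\ge1/L\}$, which has $P$-measure at most $C\varepsilon^3$ by (S.6). Both claims then follow from Assumption 3(b), the fourth-moment bound and the Cauchy–Schwarz inequality.

*The residual of the predictor.* Let $l\in\Lambda$ be nearest to $\lambda$. The function $(B^\top l)_+-1_{\hat V}B^\top l$ is within $CKn^{-2}\le C/n$ of $q$. Apply Lemma S.2 to its multiple by $\varepsilon^{-1/2}$, whose second moment is at most $C\varepsilon^2$ by (S.6). This gives
$$|Pq(Y-g)|\le C(\varepsilon^{5/2}+n^{-1}).\tag{S.8}$$

Next put $\Gamma=P1_{\hat V}B(Y-g)$. If $\Gamma\ne0$, let $l\in\Lambda$ be nearest to $\varepsilon\Gamma/\|\Gamma\|$. Then $\|l\|\le2\varepsilon$ and $l^\top\Gamma\ge\varepsilon\|\Gamma\|/2$. Lemma S.2 applied to $1_{\hat V}B^\top l$ gives
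$$\|\Gamma\|\le C\varepsilon.\tag{S.9}$$

*The rebalancing step.* Put $\tilde H=P^{(2)}1_{\hat V}BB^\top$. By (S.2), applied conditionally on fold 1, we may assume $\|\tilde H-\bar H\|\le C\varepsilon$. Then $\|\tilde H^{-1}\|\le C$ by (S.7).

Since $TB=PwB=\bar H\lambda+PqB$, the conditional mean of $\check\lambda-\lambda$ given folds 1 and 2 is
$$\tilde H^{-1}\{(\tilde H-\bar H)(\hat\lambda-\lambda)+PqB\}.$$
Its norm is at most $C\varepsilon^{3/2}$, by Lemma S.1 and (S.6). By (S.7), the conditional covariance is at most $CI/n$. Together with (S.9), these bounds give
$$\|\check\lambda-\lambda\|=O_P(\varepsilon),\qquad\Gamma^\top(\check\lambda-\lambda)=O_P(\varepsilon^{5/2}+\varepsilon n^{-1/2}).\tag{S.10}$$

*The expansion.* By (1), $Tg=Pwg$ and $\mathbb E_{\mathbb T}Y(z)=PwY$. Hence
$$\begin{aligned}T^{(4)}g+P^{(4)}\check w(Y-g)-\mathbb E_{\mathbb T}Y(z)={}&(T^{(4)}-T)g+(P^{(4)}-P)w(Y-g)\\&+(P^{(4)}-P)(\check w-w)(Y-g)\\&+P(\check w-w)(Y-g).\end{aligned}$$
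We have $\check w-w=1_{\hat V}B^\top(\check\lambda-\lambda)-q$. Thus $P(\check w-w)^2=O_P(\varepsilon^2)$. Fold 4 is independent of $\check w$ and $g$, so the second line is $O_P(\varepsilon n^{-1/2})$.

The third line equals $\Gamma^\top(\check\lambda-\lambda)-Pq(Y-g)$. By (S.8) and (S.10), it is $O_P(\varepsilon^{5/2}+\varepsilon n^{-1/2})$. The first line is $O_P(n^{-1/2})$, because $|g|\le1$ and $w\le L$. Subtracting the two groups proves (a) and (c).

For (b), the last two lines are $o_P(n^{-1/2})$. Given folds 1–3, the leading term of $\check\tau-\tau$ is the sum of two independent centered averages of bounded variables. Its conditional variance is $\sigma_g^2/N$, where
$$\sigma_g^2=\operatorname{var}_{\mathbb T}(g_1-g_0)+\operatorname{var}_{\mathbb P}\{(2Z-1)w_Z(Y-g_Z)\}\ge\mathbb E_{\mathbb P}\{w_Z^2\operatorname{var}(Y\mid X,Z)\}\ge1/L.$$
The Berry–Esseen theorem applies conditionally. Moreover $\check\sigma^2-\sigma_g^2=o_P(1)$, by boundedness and $P^{(4)}(\check w-w)^2=O_P(\varepsilon^2)$. Slutsky's theorem gives (b). $\square$

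### A.6 Proof of Theorem 4

Call a quantity *negligible* if it is $O(n^{-r})$ for every $r$. We first work with Gaussian covariates, and truncate them at the end.

*Construction.* Put $d=K-2$. For small constants $c_1,c_2>0$, to be chosen below, define
$$\delta^2=\frac{c_1d}{n\log n},\qquad h^2=\frac{\delta^2}{4\log n},\qquad a^2h=\frac{c_2d}n.$$
Each of $\delta$, $h$ and $a$ tends to zero at a polynomial rate, and $ah^2\asymp r_n$.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of the cube. Greedy selection therefore gives a set $\mathcal V\subset\{\pm\delta/\sqrt d\}^d$ with $M=|\mathcal V|\ge e^{d/8}$ and $\|v-v'\|\ge\delta$ for distinct $v,v'\in\mathcal V$.

In the study, $X=(S,W)$, where $S$ is uniform on $[-1,1]$ and $W\sim\mathcal N(0,I_d)$. The treatment $Z$ is a fair coin, and $S,W,Z$ are independent. Take $B=(1,S,W^\top)^\top$, and put $I_v=S+v^\top W$. The target $\mathbb T_v$ has density ratio $(I_v)_+/\kappa$. Here $\kappa=\mathbb E(I_v)_+$ does not depend on $v$, and it tends to $1/4$.

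Let $\Xi(y)=\int_1^2\cos(uy)\psi(u)\,du$, where $\psi\ge0$ is a smooth nonzero function supported in $(1,2)$. Put $\zeta=\Xi''$, and scale $\psi$ so that $|\zeta|\le1$. Then $\zeta$ is a Schwartz function, its Fourier transform vanishes on $(-1,1)$, and
$$\int_0^\infty y\zeta(y)\,dy=\Xi(0)>0.$$

Under both priors, $v$ is uniform on $\mathcal V$ and the target is $\mathbb T_v$. Given $X$, the potential outcomes are independent signs, and $Y(0)$ has mean zero. The conditional mean of $Y(1)$ is zero under the first prior, so that $\tau=0$. Under the second prior it is
$$\mu_v(X)=a\,\zeta(I_v/h).$$
The density of $I_v$ is at most $1/2$, and on $[-1/2,1/2]$ it differs negligibly from $1/2$. Under the second prior, therefore,
$$\tau=\kappa^{-1}\mathbb E\{(I_v)_+\mu_v\}=\frac{ah^2\Xi(0)}{2\kappa}+\text{negligible}\ \ge\ cr_n.\tag{S.11}$$

The next two lemmas control the study sample and the target sample, respectively.

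**Lemma S.3.** *We have $n\mathbb E\mu_v^2\le Cc_2d$. Uniformly over $v\ne v'$, $n|\mathbb E\mu_v\mu_{v'}|\to0$.*

*Proof.* The first bound follows because the density of $I_v$ is at most $1/2$.

For the second, integrate over $S$ first. Extending this integral from $[-1,1]$ to $\mathbb R$ has a negligible effect, since $\zeta$ decays rapidly and $\Pr(|v^\top W|>1/2)$ is negligible. By Plancherel's identity, the extended integral equals
$$\frac{a^2h}2\int\zeta(y)\,\mathbb E\zeta\Big\{y+\frac{(v'-v)^\top W}h\Big\}dy=\frac{a^2h}{4\pi}\int|\hat\zeta(u)|^2\exp\Big(-\frac{u^2\|v-v'\|^2}{2h^2}\Big)du.$$
Only $|u|\ge1$ contributes, and there the exponential is at most $e^{-\delta^2/(2h^2)}=n^{-2}$. $\square$

**Lemma S.4.** *There is a distribution $\mathbb Q$ such that $\chi^2(\mathbb T_v\,\|\,\mathbb Q)\le C\delta^2\log n$ for every $v\in\mathcal V$.*

*Proof.* Put $\varrho(y)=y_++\delta^2/(|y|+\delta)$. Let $\mathbb Q$ have density $\varrho(S)/\bar\varrho$ relative to the study covariate law, where $\bar\varrho=\mathbb E\varrho(S)$. With $U=(I_v)_+-\varrho(S)$,
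$$1+\chi^2(\mathbb T_v\,\|\,\mathbb Q)=\frac{\bar\varrho}{\kappa^2}\Big\{2\kappa-\bar\varrho+\mathbb E\frac{U^2}{\varrho(S)}\Big\}\le1+C\,\mathbb E\frac{U^2}{\varrho(S)}.$$

Given $S=y$, we can write $U=U_0-\delta^2/(|y|+\delta)$, where $U_0=(y+\delta G)_+-y_+$ and $G$ is standard normal. If $y\ge0$, then $\mathbb EU_0^2\le\delta^2$ and $\varrho(y)\ge(y+\delta)/2$. If $y<0$, the Gaussian tail gives
$$\mathbb EU_0^2=\delta^2\,\mathbb E(G-|y|/\delta)_+^2\le\frac{C\delta^4}{(|y|+\delta)^2}.$$
We always have $\varrho(y)\ge\delta^2/(|y|+\delta)$. In both cases, therefore,
$$\mathbb E\{U^2/\varrho(S)\mid S=y\}\le\frac{C\delta^2}{|y|+\delta}.$$
Integrating over $y$ gives $C\delta^2\log(1+1/\delta)\le C\delta^2\log n$. $\square$

*Indistinguishability.* The target sample has the same marginal law under both priors. Let $R_v=d\mathbb T_v^n/d\mathbb Q^n$. Given the target sample, the posterior probability of $v$ is $p_v=R_v/\sum_{v'}R_{v'}$.

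For one study unit, the likelihood ratio of the alternative indexed by $v$ to the null is $1+ZY\mu_v(X)$. Given the target sample, the chi-squared divergence between the two laws of the study sample is thus
$$\sum_{v,v'}p_vp_{v'}\big\{(1+\tfrac12\mathbb E\mu_v\mu_{v'})^n-1\big\}\le o(1)+e^{Cc_2d}\sum_vp_v^2,$$
by Lemma S.3.

The marginal density of the target sample relative to $\mathbb Q^n$ is $M^{-1}\sum_vR_v$. Lemma S.4 gives $\mathbb E_{\mathbb Q^n}R_v^2\le e^{Cc_1d}$. By Jensen's inequality,
$$\mathbb E\Big(\sum_vp_v^2\Big)^{1/2}=\frac1M\,\mathbb E_{\mathbb Q^n}\Big(\sum_vR_v^2\Big)^{1/2}\le M^{-1/2}e^{Cc_1d/2}.$$
Total variation is at most the square root of the chi-squared divergence. Averaging over the target sample, the distance between the two joint laws is at most
$$o(1)+\exp\{(Cc_1+Cc_2-1/8)d/2\}.$$
This tends to zero once $c_1$ and $c_2$ are chosen with $Cc_1+Cc_2\le1/16$.

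*Membership in $\mathcal M_4$.* For each $v$, condition both covariate laws on the event
$$\{\|W\|^2\le4d,\ |v^\top W|\le1/4\}.$$
Its complement has negligible probability in the study and, by the Cauchy–Schwarz inequality, in the target. The law of the data and the value in (S.11) thus change negligibly. Under the first prior, $\tau$ remains zero.

Assumptions 1 and 2 now hold with $s_z=2I_v/\kappa'$, where $\kappa'\to1/4$. The vector $W$ remains symmetric and independent of $S$. Its second-moment matrix is $I+o(1)$, and its one-dimensional projections have bounded fourth moments. Also, $s_z\ge1$ when $S\ge1/2$. These facts give Assumption 3(a)–(c) and the fourth-moment condition, with an absolute constant.

It remains to check (d). The coefficient $\beta_z$ vanishes except when $z=1$ under the second prior. In that case $\mathbb E(|\mu_v|\mid W)\le Cah$. Hence $\|P1_VBY\|\le Cah$, and so $\|\beta_1\|\le Cah\le C\delta$. The distribution is invariant under orthogonal transformations of $W$ that fix $v$, so the $W$-part of $\beta_1$ is a multiple of $v$. Since $\|v\|=\delta$ and $|v^\top W|\le1/4$,
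$$|B^\top\beta_1|\le\|\beta_1\|\{2+1/(4\delta)\}\le C.$$

*Conclusion.* Part (a) follows from Le Cam's argument.

For (b), rotational symmetry shows that $\tau$ takes a single value $\tau_1\ge cr_n$ under the second prior. Under the first prior, the interval contains $0$ with probability at least $0.95-o(1)$. Because the two laws of the data are at distance $o(1)$, it also contains $\tau_1$ with probability at least $0.95-o(1)$. Its length is thus at least $\tau_1$ with probability at least $0.9-o(1)$ under the first prior, and hence at some point of that prior. $\square$
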